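# Sufficient variable screening via directional regression at the optimal signal level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yu and Shao (2018) proved that their modified directional regression index $g_k$ retains every covariate relevant to a censored response if these covariates have $g_k\gg(\log p/n)^{1/2}$. We determine, up to a constant factor, how small the index can be. Suppose that the structural dimension, the fourth moments and the largest eigenvalue of the covariate correlation matrix are bounded. Then the level that is necessary and sufficient for sure screening is
$$\min\Big\{\frac{\log p}{n},\ \frac{(\log p)^2}{n^2\lambda}+\frac1{n^2\lambda^2}\Big\},$$
where $\lambda$ is a lower bound for the positive eigenvalues of an inverse regression kernel. Nothing is assumed about the number of relevant covariates. For fixed $\lambda$, this level is the fourth power of the earlier one, while no marginal method can go below the order $\log p/n$. For sufficiently sparse models with sub-Gaussian, well-conditioned covariates, a polynomial-time method is optimal.

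*Key Words:* Censored response; Minimax lower bound; Sufficient dimension reduction; Sure screening; Ultrahigh dimensional covariates.

## 1 Introduction

A survival study that records far more covariates than subjects usually begins by discarding most of them. Let $X=(x_1,\dots,x_p)^\top$ be the covariate vector, $T$ the lifetime and $C$ the censoring time. The data are $n$ independent copies of $(X,T^o,\delta)$, where $T^o=\min(T,C)$ and $\delta=I(T\le C)$. The relevant covariates form the smallest set $\mathcal A$ with
$$(T,C)\perp\!\!\!\perp X\mid X_{\mathcal A}.$$
Sure screening, in the sense of Fan and Lv (2008), asks for a set of fewer than $n$ covariates that contains $\mathcal A$ with high probability.

Most model-free screening methods examine one covariate at a time. Examples for censored responses are those of He, Wang and Hong (2013) and Chen, Peng and Zhou (2026). Xu, Yu and Shao (2018) derived such a method, MDR-SIS, from the directional regression of Li and Wang (2007). Their index $g_k$ responds to inverse variances as well as inverse means. For sub-Gaussian covariates, their Theorem 3.1 bounds its estimation error by a multiple of $(\log p/n)^{1/2}$. When $\log p=O(n^\xi)$ and $\min_{k\in\mathcal A}g_k$ is of order $n^{-\kappa}$, this gives sure screening for $\kappa<(1-\xi)/2$.

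Optimal results are known for signals that appear in the inverse means. Neykov, Lin and Liu (2016) showed that thresholding the diagonal of the sliced inverse regression matrix recovers the support with the optimal sample size, in single-index models with independent normal covariates. Several methods that use inverse variances treat covariates jointly. They include the stepwise procedures of Jiang and Liu (2014) and Yu, Dong and Zhu (2016), the penalized estimator of Qian, Ding and Cook (2019), and the column selection of Jin and Luo (2024). These papers give sufficient conditions for consistency in sparse models. To our knowledge, the smallest directional regression index at which screening is possible has not been determined.

This paper determines it. We first show that $\kappa<1-\xi$ suffices, under weaker assumptions than those of Xu, Yu and Shao, and that no marginal method can improve this exponent. Our main result, Theorem 3.2, then gives matching upper and lower bounds over all methods for models with a low-dimensional central subspace. For kernel eigenvalues bounded away from zero, the range becomes $\kappa<2(1-\xi)$. Two further regimes appear as the smallest positive eigenvalue decreases.

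Our method multiplies each covariate by a few pilot directions, which we call anchors. This device comes from sparse principal component analysis (Birnbaum et al., 2013) and phase retrieval (Neykov, Wang and Liu, 2020). The columns selected by Jin and Luo (2024) play a similar role, and Amini and Wainwright (2009) found a related gap between diagonal and joint methods for principal components. The main new step is the construction of the anchors. The usual bound for the squared error of a sparse pilot is $|\mathcal A|\log p/n$, which is too large by a factor $\log p$ to give the sharp level. We show that the lower bound on the indices $g_k$ removes this factor.

## 2 Anchored Directional Regression Index

Partition the range of $T^o$ into intervals, separately for $\delta=0$ and $\delta=1$. Let $S\in\{1,\dots,H\}$ label the resulting slices. The number $H$ is fixed, and $p_h=\Pr(S=h)\ge p_{\min}>0$. Assume that $\Sigma=\mathrm{Var}(X)$ is nonsingular, and put
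$$Z=\Sigma^{-1/2}(X-EX),\qquad u_h=E(Z\mid S=h),\qquad A_h=E(ZZ^\top\mid S=h)-I.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_k$ for the $k$th coordinate vector, and $\mathbb R^F$ for the vectors supported on $F$. Let $\sigma_k^2=\mathrm{Var}(x_k)$ and $a_k=\Sigma^{1/2}e_k/\sigma_k$, so that $a_k^\top Z$ is the standardized $x_k$. The index of Xu, Yu and Shao is $g_k=g(a_k)$, where
$$g(a)=2\sum_hp_h(a^\top A_ha)^2+4\Big\{\sum_hp_h(a^\top u_h)^2\Big\}^2 .$$

Define the kernel
$$\Lambda=\sum_hp_h(A_h^2+u_hu_h^\top).$$
Like the directional regression matrix, its column space is spanned by the $u_h$ and the columns of the $A_h$. Let $P$ be the orthogonal projection onto this space, and set
$$r(a)=a^\top\Lambda a,\qquad r_k=r(a_k),\qquad \ell_k=|Pa_k|^2 .$$
We use two structural conditions, with fixed constants $d$ and $\nu\ge1$.

- **(S1)** $1\le\mathrm{rank}(\Lambda)\le d$, and the column space of $\Lambda$ lies in $\Sigma^{1/2}\mathbb R^{\mathcal A}$.
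- **(S2)** The eigenvalues of the correlation matrix of $X$ are at most $\nu$.

If $\Lambda\neq0$ and the central subspace $\mathcal S\subseteq\mathbb R^{\mathcal A}$ has dimension at most $d$, then (S1) follows from the linear conditional mean and constant conditional variance conditions, (A1) and (A2) of Xu, Yu and Shao. Indeed, let $P_0$ project onto $\Sigma^{1/2}\mathcal S$. Those conditions give $E(Z\mid P_0Z)=P_0Z$ and $\mathrm{Var}(Z\mid P_0Z)=I-P_0$, so $u_h=P_0u_h$ and $A_h=P_0A_hP_0$. Condition (S2) puts no lower bound on the eigenvalues of $\Sigma$.

Fix $\tau>0$. Unless stated otherwise, all constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $H$, $p_{\min}$, $d$, $\nu$, $\tau$ and the moment bound $K_0$ introduced in Section 3.

**Proposition 2.1.** *Suppose that the positive eigenvalues of $\Lambda$ are at least $\lambda$.*

*(i) We have $\|\Lambda\|\lesssim1$, and there is a constant $C_*$ such that for all $a,a'\in\mathbb R^p$,*
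$$g(a+a')^{1/2}\le C_*\{|Pa|^2+\lambda^{-1/2}r(a')\}.\tag{2.1}$$
*In particular, $\ell_k\ge g_k^{1/2}/C_*$ and $r_k\ge(\lambda g_k)^{1/2}/C_*$.*

*(ii) Under (S1) and (S2), $\sum_k(y^\top a_k)^2\le\nu|y|^2$ for every $y$. Moreover, $\sum_k\ell_k\le\nu d$ and $\sum_k(r_k+g_k^{1/2})\lesssim1$.*

Thus $r_k$ can be much larger than $g_k$. For example, let $X\sim N(0,I)$, and let the response depend on $X$ only through $|\beta^\top X|$, where $|\beta|=1$. Then $\Lambda=\lambda\beta\beta^\top$, $r_k=\lambda\beta_k^2$ and $g_k=2\lambda\beta_k^4$. However, $r_k$ involves $\Sigma^{-1}$ and the products of $x_k$ with all other covariates, so we need a substitute that is easier to estimate.

To avoid estimating means, we work with triples of independent observations $(X^{(i)},S^{(i)})$, $i=1,2,3$. Put
$$D=(X^{(1)}-X^{(2)})/\sqrt2,\qquad \phi_0=1,\qquad \phi_h=I(S^{(1)}=h)-I(S^{(3)}=h).$$
Let $m_h=E(\phi_hD)$ and $M_h=E(\phi_hDD^\top)$. Then $M_0=\Sigma$, and for $h\ge1$,
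$$m_h=\frac{p_h}{\sqrt2}\Sigma^{1/2}u_h,\qquad M_h=\frac{p_h}2\Sigma^{1/2}A_h\Sigma^{1/2}.\tag{2.2}$$
Consequently,
$$g_k=\sigma_k^{-4}\Big\{8\sum_{h=1}^HM_{h,kk}^2/p_h+16\Big(\sum_{h=1}^Hm_{hk}^2/p_h\Big)^2\Big\}.\tag{2.3}$$
For a matrix $B$ with $p$ rows and at most $d$ columns, define the *anchored index*
$$\rho_k(B)=\sigma_k^{-2}\sum_{h=1}^H\Big[\{E(\phi_hD_k)\}^2+|E(\phi_hD_kB^\top D)|^2\Big].\tag{2.4}$$

**Proposition 2.2.** *Suppose that the positive eigenvalues of $\Lambda$ are at least $\lambda$, and let $U=\Sigma^{1/2}B$. Suppose that some matrix $J$ satisfies*
$$\|U\|+\|J\|\lesssim1,\qquad \max_h\|A_h(I-UJ)\|^2\le\lambda/4.\tag{2.5}$$
*Then $\rho_k(B)\asymp r_k$ for all $k$.*

An error in $B$ therefore changes the index only by a constant factor. This is why rough anchors can reveal covariates whose signals are far smaller than the error of the anchors.

## 3 Sure Screening at the Optimal Level

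Form $2\lfloor n/6\rfloor$ disjoint triples and divide them into two equal halves. For a function $f$ of a triple, let $\widehat E_bf$ be the median of its averages over $b$ disjoint blocks, each of size $\lfloor\lfloor n/6\rfloor/b\rfloor$, within one half. This is the median-of-means estimator; see Lugosi and Mendelson (2019).

Let $b_0=\lceil4(\tau+2)\log p\rceil$. Define $\widehat g_k$ and $\widehat\rho_k(B)$ from (2.3) and (2.4) by replacing $p_h$ with the sample proportion and estimating each remaining scalar expectation, including $\sigma_k^2=ED_k^2$, by $\widehat E_{b_0}$ on the second half. Write
$$\epsilon=\log p/n,$$
and consider the following conditions.

- **(C1)** $p>n$, and $\epsilon$ is below a sufficiently small constant.
- **(C2)** $E(a^\top Z)^4\le K_0$ for every unit vector $a$.
- **(C3)** $\min_{k\in\mathcal A}g_k\ge\gamma$, and the positive eigenvalues of $\Lambda$ are at least $\lambda$.

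Condition (C1) holds for large $n$ whenever $p>n$ and $\log p=o(n)$. Condition (C2) allows polynomial tails. We do not assume independent censoring. The first theorem needs no structural condition.

**Theorem 3.1.** *Assume (C1), and assume (C2) only for $a=a_1,\dots,a_p$. There is a constant $C_1$ such that, with probability at least $1-p^{-\tau}$,*
$$\max_k|\widehat g_k^{1/2}-g_k^{1/2}|\le(C_1\epsilon)^{1/2}/4 .$$
*On this event, for every $\gamma\ge C_1\epsilon$,*
$$\{k:g_k\ge\gamma\}\subseteq\{k:\widehat g_k\ge\gamma/4\}\subseteq\{k:g_k\ge\gamma/16\}.$$

Since $g_k\lesssim1$, this gives both conclusions of Theorem 3.1 of Xu, Yu and Shao for the present estimator. It also lowers the required signal from $\epsilon^{1/2}$ to $\epsilon$.

To go below $\epsilon$, let $\mathcal P(\lambda,\gamma)$ be the class of laws of $(X,T,C)$ that satisfy (S1), (S2), (C2) and (C3). The following procedure uses constants $c_1,c_2,C_2,C_3$ that are chosen in the Appendix.

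**Step 1.** If $\gamma\ge C_1\epsilon$, return $\widehat{\mathcal A}=\{k:\widehat g_k\ge\gamma/4\}$ and stop.

**Step 2.** For $Q\in\mathcal P(\lambda,\gamma)$, let $\mathcal G_Q=\{k:\ell_k(Q)\ge c_1\gamma^{1/2}\}$. By Proposition 2.1, this set has at most $\bar s=\nu d/(c_1\gamma^{1/2})$ elements. For integers $1\le t\le\bar s$, put
$$b_t=\lceil C_2(\bar s+t\log p)\rceil,\qquad\eta_t=C_3(b_t/n)^{1/2}.$$
Call $Q$ *compatible* if, on the first half,
$$\big|\widehat E_{b_t}\{\phi_h(v^\top D)^j\}-E_Q\{\phi_h(v^\top D)^j\}\big|\le\eta_t(v^\top\Sigma_Qv)^{j/2}\tag{3.1}$$
for all such $t$, all $0\le h\le H$, $j=1,2$, and all $v$ with at most $t$ nonzero entries outside $\mathcal G_Q$. If no law is compatible, return the empty set. Otherwise choose a compatible $Q$, and take $\widehat B$ so that the columns of $\Sigma_Q^{1/2}\widehat B$ are an orthonormal basis of the column space of $\Lambda_Q$.

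**Step 3.** Return $\widehat{\mathcal A}=\{k:\widehat\rho_k(\widehat B)\ge c_2(\lambda\gamma)^{1/2}\}$.

In (3.1), the factor $\log p$ is charged only for coordinates outside the candidate's own set $\mathcal G_Q$. The proof shows that few such coordinates are needed to compare two compatible laws.

We call a screening rule *marginal* if it has the form $\{k:t_k\ge\widehat c\}$, where $t_k$ is computed from the observations of $(x_k,T^o,\delta)$ alone. The cutoff $\widehat c$ may depend on all the data. MDR-SIS is marginal, whether it uses a fixed threshold or a fixed model size. Finally, define
$$\gamma_n(\lambda)=\min\Big\{\epsilon,\ \frac{\epsilon^2}{\lambda}+\frac1{(n\lambda)^2}\Big\}.$$

**Theorem 3.2.** *Assume (C1).*

*(i) There is a constant $C_0$ such that, if $\gamma\ge C_0\gamma_n(\lambda)$, then under every law in $\mathcal P(\lambda,\gamma)$,*
$$\Pr\big\{\mathcal A\subseteq\widehat{\mathcal A},\ |\widehat{\mathcal A}|\le n/\log p\big\}\ge1-p^{-\tau}.\tag{3.2}$$

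*(ii) Let $d\ge2$, $K_0\ge3$, $p_{\min}\le1/(2H)$ and $0<\lambda\le1/144$. For every $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$, with the following property. If $\gamma\le c_\alpha\gamma_n(\lambda)$, then for every screening rule $\widetilde{\mathcal A}$, some law in $\mathcal P(\lambda,\gamma)$ with $X\sim N(0,I)$ satisfies*
$$\Pr\big\{\mathcal A\subseteq\widetilde{\mathcal A},\ |\widetilde{\mathcal A}|\le p^{1-\alpha}\big\}\le2p^{-\alpha/4}.\tag{3.3}$$

*(iii) For marginal rules, the conclusion of (ii) holds whenever $\gamma\le\alpha\epsilon/3$.*

When $p\ge n^{1/(1-\alpha)}$, parts (i) and (ii) identify $\gamma_n(\lambda)$ as the exact order of the smallest admissible signal. If $(\log p)^3\le n$, there are three regimes.

| Range of $\lambda$ | Order of $\gamma_n(\lambda)$ |
|---|---|
| $\lambda\le(n\log p)^{-1/2}$ | $\log p/n$ |
| $(n\log p)^{-1/2}\le\lambda\le(\log p)^{-2}$ | $(n\lambda)^{-2}$ |
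| $\lambda\ge(\log p)^{-2}$ | $(\log p)^2/(n^2\lambda)$ |

For larger $p$ the middle regime disappears, and the other two meet at $\lambda=\log p/n$. The first regime shows that Theorem 3.1 cannot be improved without a lower bound on the positive eigenvalues of $\Lambda$.

Under (A1) and (A2), these eigenvalues depend only on the joint law of the response and the sufficient predictors. If this law does not change with $n$, then $\lambda$ is a constant and the optimal level is $(\log p/n)^2$. This gives the range $\kappa<2(1-\xi)$ stated in Section 1.

## 4 Screening in Polynomial Time

Step 2 is an exhaustive search and uses $\lambda$ and $\gamma$. It can be replaced by linear programs under two more conditions. Let $s=|\mathcal A|$.

- **(C4)** $E\exp\{(a^\top Z)^2/K_0\}\le2$ for every unit vector $a$, and the eigenvalues of $\Sigma$ lie in $[1/\nu,\nu]$.
- **(C5)** $s^2\epsilon\le c_3\lambda$ for a sufficiently small constant $c_3$.

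Let $\overline M_h$ be the average of $\phi_hDD^\top$ over the first half, and let $\overline\Sigma=\overline M_0$. Using entrywise norms and a sufficiently large constant $C_4$, compute for $h=1,\dots,H$
$$\widehat\Theta_h\in\arg\min\big\{\|\Theta\|_1:\ \|\overline\Sigma\Theta\overline\Sigma-\overline M_h\|_{\max}\le C_4\epsilon^{1/2}\big\}.$$
Programs of this form were used by Zhao, Cai and Li (2014) for differential networks. Stack the $\widehat\Theta_h$ vertically, and let $\widehat B$ consist of the $d$ leading right singular vectors. Then apply Step 3.

**Theorem 4.1.** *Assume (S1), (S2) and (C1)–(C5). For suitable constants $c_2$ and $C_0$, this procedure satisfies (3.2) whenever $\gamma\ge C_0\epsilon^2/\lambda$.*

On the event in (3.2), the $\lfloor n/\log n\rfloor$ covariates with the largest $\widehat\rho_k(\widehat B)$ also include $\mathcal A$. This version needs no knowledge of $s$, $\lambda$ or $\gamma$.

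The laws that give the term $\epsilon^2/\lambda$ in Theorem 3.2(ii), and those used for part (iii), have normal covariates and $s=2$. Hence the level in Theorem 4.1 is optimal under its own conditions, and marginal rules still need the order $\epsilon$ there. We do not obtain a polynomial-time method without (C5). The conditional hardness of sparse principal component detection (Berthet and Rigollet, 2013) suggests that some such restriction is needed, but we do not prove this.

## 5 Appendix: Proofs

**Proof of Proposition 2.1.** Let $N=\sum_hp_hu_hu_h^\top=\mathrm{Var}\{E(Z\mid S)\}\preceq I$. Since $0\preceq A_h+I\preceq I/p_h$, we have $\|A_h\|\le1/p_h$. Thus $\|\Lambda\|\le1+H/p_{\min}$.

The matrix square root is operator monotone. So $p_hA_h^2\preceq\Lambda$ gives $\pm p_h^{1/2}A_h\preceq\Lambda^{1/2}$, and $N\preceq\Lambda$ gives $N\preceq N^{1/2}\preceq\Lambda^{1/2}$. Therefore
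$$g(y)\le(2H+4)(y^\top\Lambda^{1/2}y)^2\quad\text{for all }y.$$
For $y=a+a'$,
$$y^\top\Lambda^{1/2}y\le2a^\top\Lambda^{1/2}a+2a'^\top\Lambda^{1/2}a'\le2\|\Lambda\|^{1/2}|Pa|^2+2\lambda^{-1/2}r(a').$$
This proves (i).

The matrix $\sum_ka_ka_k^\top$ has the same eigenvalues as the Gram matrix of the $a_k$, which is the correlation matrix. This gives the first claim of (ii). Summing it over an orthonormal basis of the range of $P$ gives $\sum_k\ell_k\le\nu d$. Finally, $r_k\le\|\Lambda\|\ell_k$ and $g_k^{1/2}\le C_*\ell_k$. ∎

**Proof of Proposition 2.2.** By (2.2),
$$\rho_k(B)=\sum_hp_h^2\{(u_h^\top a_k)^2/2+|U^\top A_ha_k|^2/4\}\lesssim r_k .$$
For the converse, $A_h=A_hP$ and $\lambda\ell_k\le r_k$ give
$$|A_ha_k|^2\le2|J^\top U^\top A_ha_k|^2+2|(I-UJ)^\top A_hPa_k|^2\le2\|J\|^2|U^\top A_ha_k|^2+r_k/2 .$$
Insert this into $r_k=\sum_hp_h\{|A_ha_k|^2+(u_h^\top a_k)^2\}$ and subtract $r_k/2$ from both sides. ∎

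The next lemma uses a known method for uniform median-of-means bounds; see Depersin (2020).

**Lemma 5.1.** *(i) For $b\le\lfloor n/6\rfloor$, with probability at least $1-e^{-b/4}$,*
$$|\widehat E_bf-Ef|\lesssim(bEf^2/n)^{1/2}.$$

*(ii) Assume (C1), let $C_2$ and $C_3$ be large enough, and suppose that $b_t\le\lfloor n/6\rfloor$ for all $1\le t\le\bar s$. If the true law belongs to $\mathcal P(\lambda,\gamma)$, then with probability at least $1-p^{-\tau}/2$ it satisfies all the inequalities (3.1) with $\eta_t/2$ in place of $\eta_t$.*

**Proof.** By Chebyshev's inequality, a block average misses $Ef$ by more than a suitable constant times $(bEf^2/n)^{1/2}$ with probability at most $1/8$. By Hoeffding's inequality, the probability that at least half of the blocks do so is at most $\exp\{-2b(3/8)^2\}\le e^{-b/4}$. This proves (i).

For (ii), fix $t,h,j$, and write $b=b_t$ and $f_v=\phi_h(v^\top D)^j$. Condition (C2) gives $Ef_v^2\lesssim(v^\top\Sigma v)^j$. Call a block *bad for $v$* if its average $\bar f_v$ satisfies
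$$(\bar f_v-Ef_v)^2-(\eta_t/2)^2(v^\top\Sigma v)^j>0.$$
For large $C_3$, this has probability at most $1/8$. The left side is a polynomial in $v$ of degree at most four. The permitted $v$ lie in at most $p^t$ fixed coordinate subspaces, each of dimension at most $q=\lfloor\bar s\rfloor+t$.

Warren's bound states that $m\ge q$ polynomials of degree at most four in $q$ variables have at most $(32em/q)^q$ sign patterns (Goldberg and Jerrum, 1995). Hence the events "bad for $v$" pick out at most $W=p^t(64eb/q)^q$ subsets of any $2b$ blocks.

The inequality of Vapnik and Chervonenkis (1971) bounds the probability that some empirical frequency deviates from its mean by more than $x$ by $4We^{-bx^2/8}$, provided $b\ge2/x^2$. Take $x=1/4$. Since $b\ge C_2q$ and $b\ge C_2t\log p$, for large $C_2$ this bound is at most $4e^{-b/256}\le p^{-\tau-2}$.

Outside this event, for every permitted $v$, at most $3/8$ of the blocks are bad, so the median obeys the required bound. A union bound over the at most $2(H+1)p$ choices of $(t,h,j)$ completes the proof. ∎

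**Proof of Theorem 3.1.** Both $g_k$ and $\widehat g_k$ are scale invariant, so assume $\sigma_k=1$. Apply Lemma 5.1(i) to $D_k^2$, $\phi_hD_k$ and $\phi_hD_k^2$, and Hoeffding's inequality to the slice proportions. With probability at least $1-p^{-\tau}$, all these estimates have error $\lesssim\epsilon^{1/2}$.

By (2.3), $g_k^{1/2}$ is the Euclidean norm of the vector with entries
$$\frac{\sqrt8\,M_{h,kk}}{\sigma_k^2\,p_h^{1/2}}\quad(h=1,\dots,H),\qquad\frac4{\sigma_k^2}\sum_h\frac{m_{hk}^2}{p_h}.$$
This vector is a Lipschitz function of the moments on the region where they are bounded, $\sigma_k^2\ge1/2$ and $p_h\ge p_{\min}/2$. By (C1), the true and estimated moments both lie in this region. The error bound follows, and it implies the two inclusions. ∎

**Proof of Theorem 3.2(i).** Put $c_1=1/(8C_*)$. We choose $C_0>C_1$ last, and no hidden constant depends on it.

If $\gamma\ge C_1\epsilon$, then Theorem 3.1 gives $\mathcal A\subseteq\widehat{\mathcal A}\subseteq\{k:g_k\ge\gamma/16\}$. By Proposition 2.1(ii), $|\widehat{\mathcal A}|\lesssim\epsilon^{-1/2}$, so $|\widehat{\mathcal A}|\le1/\epsilon$ by (C1).

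Now let $\gamma<C_1\epsilon$. The minimum defining $\gamma_n(\lambda)$ must then be attained by its second term. Hence
$$(\lambda\gamma)^{1/2}\ge C_0^{1/2}\epsilon,\qquad\bar s/n\lesssim C_0^{-1/2}\lambda,\qquad\epsilon\le(C_1/C_0)\lambda.\tag{5.1}$$
Since $\lambda\lesssim1$, the first inequality gives $\bar s\epsilon\lesssim C_0^{-1/2}$. For large $C_0$, it follows that $b_t\le\lfloor n/6\rfloor$ and $\eta_t\le1/3$ for all $1\le t\le\bar s$. Proposition 2.1(i) also gives $\emptyset\ne\mathcal A_Q\subseteq\mathcal G_Q$ for every $Q$ in the class.

Work on the event of Lemma 5.1(ii), on which the true law is compatible. Every law in the class with the same set $\mathcal G_Q$ and sufficiently close moments $(m_h,M_h)$ is then also compatible. The choice in Step 2 can therefore be made measurably: take the first compatible member of a fixed countable subfamily whose moments are dense for each value of $\mathcal G_Q$. Below, unprimed symbols refer to the true law and primed symbols to the chosen one.

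*(a) Comparison of the two laws.* Put
$$F=\mathcal A\cup\mathcal A',\qquad t=\max\{1,|\mathcal A\setminus\mathcal G'|,|\mathcal A'\setminus\mathcal G|\}\le\bar s,\qquad\eta=\eta_t .$$
The set $F$ has at most $t$ elements outside $\mathcal G$ and at most $t$ outside $\mathcal G'$. So both laws satisfy (3.1), with the same estimator $\widehat E_{b_t}$, for all $v\in\mathbb R^F$.

Write $|v|_\Sigma^2=v^\top\Sigma v$. The case $h=0$, $j=2$ gives $\big||v|_\Sigma^2-|v|_{\Sigma'}^2\big|\le\eta(|v|_\Sigma^2+|v|_{\Sigma'}^2)$, and hence
$$\tfrac12|v|_\Sigma^2\le|v|_{\Sigma'}^2\le2|v|_\Sigma^2\qquad(v\in\mathbb R^F).\tag{5.2}$$
Since $M_h-M_h'$ is symmetric, the remaining cases give, for $v,w\in\mathbb R^F$,
$$|(m_h-m_h')^\top v|\le3\eta|v|_\Sigma,\qquad|w^\top(M_h-M_h')v|\le3\eta|v|_\Sigma|w|_\Sigma.\tag{5.3}$$

Let $\Pi=\widehat B\widehat B^\top\Sigma'$. This is the $\Sigma'$-orthogonal projection onto the column space of $\widehat B$, which lies in $\mathbb R^F$ by (S1). For $v\in\mathbb R^F$, put $v^\circ=(I-\Pi)v$. Then $|v^\circ|_\Sigma\le2|v|_\Sigma$ by (5.2). Also $P'\Sigma'^{1/2}v^\circ=0$, so $M_h'v^\circ=0$ and $m_h'^\top v^\circ=0$ for $h\ge1$.

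Apply (5.3) to $v^\circ$ and to $w=\Sigma^{-1/2}A_h\Sigma^{1/2}v^\circ$, which lies in $\mathbb R^F$ by (S1). By (2.2), both $|A_h\Sigma^{1/2}v^\circ|$ and $|u_h^\top\Sigma^{1/2}v^\circ|$ are $\lesssim\eta|v|_\Sigma$. Therefore
$$R(v):=r(\Sigma^{1/2}v^\circ)\lesssim\eta^2|v|_\Sigma^2\qquad(v\in\mathbb R^F).\tag{5.4}$$

*(b) Removal of the logarithm.* The function $R$ is a nonnegative quadratic form of rank at most $d$ on $\mathbb R^F$. By (5.4), it can be written as $R(v)=\sum_{i\le d}(y_i^\top\Sigma^{1/2}v)^2$ with $|y_i|\lesssim\eta$. Put $v_k=e_k/\sigma_k$. Proposition 2.1(ii) gives
$$\sum_{k\in F}R(v_k)\lesssim\eta^2.\tag{5.5}$$

Now take $k\in\mathcal A\setminus\mathcal G'$. Using (5.2) twice,
$$|\Pi v_k|_\Sigma^2\le2|\Pi v_k|_{\Sigma'}^2=2\ell_k'\sigma_k'^2/\sigma_k^2\le4c_1\gamma^{1/2}.$$
Apply (2.1) to the decomposition $a_k=\Sigma^{1/2}\Pi v_k+\Sigma^{1/2}v_k^\circ$. This gives
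$$\gamma^{1/2}\le g_k^{1/2}\le\gamma^{1/2}/2+C_*\lambda^{-1/2}R(v_k),$$
so $R(v_k)\ge(\lambda\gamma)^{1/2}/(2C_*)$. By (5.5) and (5.1),
$$|\mathcal A\setminus\mathcal G'|\lesssim\frac{\eta^2}{(\lambda\gamma)^{1/2}}\lesssim C_0^{-1/2}\Big(\frac{\bar s}{\log p}+t\Big).$$

This argument used only that both laws are compatible members of $\mathcal P(\lambda,\gamma)$. Exchanging them gives the same bound for $|\mathcal A'\setminus\mathcal G|$. For large $C_0$, therefore, either $t=1$ or $t\le(\bar s/\log p+t)/2$. In both cases $t\log p\le\bar s+\log p$. By (5.1),
$$\eta^2\lesssim\bar s/n+\epsilon\lesssim C_0^{-1/2}\lambda.\tag{5.6}$$

*(c) The anchors satisfy (2.5).* Let $P_F$ be the orthogonal projection onto $\Sigma^{1/2}\mathbb R^F$. Put
$$U=\Sigma^{1/2}\widehat B,\qquad J=\widehat B^\top\Sigma'\Sigma^{-1/2}P_F.$$
By (5.2), both have norm at most $\sqrt2$. Given $a$, let $v=\Sigma^{-1/2}P_Fa\in\mathbb R^F$. Since $A_h=A_hP_F$, we have $A_h(I-UJ)a=A_h\Sigma^{1/2}v^\circ$. By (5.4), its squared norm is at most $R(v)/p_h\lesssim\eta^2|a|^2$. So (5.6) gives (2.5) for large $C_0$.

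*(d) Screening.* Condition on the first half. Let $\beta$ be any column of $\widehat B$. By (C2), the Cauchy–Schwarz inequality and $\|U\|\lesssim1$, the variables $\phi_hD_k/\sigma_k$, $\phi_hD_k\beta^\top D/\sigma_k$ and $D_k^2/\sigma_k^2$ have bounded second moments. By Lemma 5.1(i), with probability at least $1-p^{-\tau}/2$, all their means are estimated with error $\lesssim\epsilon^{1/2}$. Proposition 2.2 then gives, for all $k$,
$$r_k\lesssim\widehat\rho_k(\widehat B)+\epsilon,\qquad\widehat\rho_k(\widehat B)\lesssim r_k+\epsilon .$$

Every $k\in\mathcal A$ has $r_k\ge(\lambda\gamma)^{1/2}/C_*$, and $\epsilon\le C_0^{-1/2}(\lambda\gamma)^{1/2}$. Choose $c_2$ small and then $C_0$ large. The first inequality shows that $\mathcal A\subseteq\widehat{\mathcal A}$. The second shows that every selected $k$ has $r_k\gtrsim(\lambda\gamma)^{1/2}\ge C_0^{1/2}\epsilon$. Since $\sum_kr_k\lesssim1$, we obtain $|\widehat{\mathcal A}|\le1/\epsilon$ for large $C_0$. ∎

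**Proof of Theorem 3.2(ii) and (iii).** We use the standard second moment method. We may assume $\lambda\ge\epsilon$, because raising $\lambda$ to $\epsilon$ shrinks the class and leaves $\gamma_n(\lambda)$ unchanged. Then
$$\gamma_n(\lambda)\le2\max\big[\epsilon^2/\lambda,\ \min\{\epsilon,(n\lambda)^{-2}\}\big],$$
so it is enough to treat the two terms separately.

*The models.* Let $f(z)=e^{1/2}\cos z-1$. This function is even and $e^{1/2}$-Lipschitz, and $|f|\le3$. For jointly standard normal $z,z'$ with correlation $\varrho$,
$$Ef(z)=0,\qquad E\{(z^2-1)f(z)\}=-1,\qquad E\{f(z)f(z')\}=\cosh\varrho-1\in[0,\varrho^2].$$
Take $X\sim N(0,I)$ and $\Pr(\delta=1\mid X)=\{1+\psi(X)\}/2$, where
$$\psi(X)=\omega f(\beta_0^\top X)+\lambda^{1/2}f(\beta^\top X).$$
Here $\beta_0,\beta$ are orthonormal and $\omega\in\{0,1/12\}$, so $|\psi|\le1/2$. Given $\delta$, draw $T^o$ independently of $X$ from a fixed law that gives equal mass to the corresponding slices. Set $(T,C)=(T^o+1-\delta,\,T^o+\delta)$.

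Then $p_h\ge1/(2H)$, $u_h=0$ and $A_h=\pm(\omega\beta_0\beta_0^\top+\lambda^{1/2}\beta\beta^\top)$. Hence
$$\Lambda=\omega^2\beta_0\beta_0^\top+\lambda\beta\beta^\top,\qquad g_k=2(\omega\beta_{0k}^2+\lambda^{1/2}\beta_k^2)^2 .$$
The set $\mathcal A$ is the union of the supports of $\omega\beta_0$ and $\beta$. The law belongs to $\mathcal P(\lambda,\min_{k\in\mathcal A}g_k)$.

Take as reference the law generated in the same way by a function $\psi_0$. Under it, the product of the one-observation likelihood ratios of $\psi$ and $\psi'$ has expectation
$$1+E\frac{(\psi-\psi_0)(\psi'-\psi_0)}{1-\psi_0^2}.\tag{5.7}$$

*Reduction.* In each case below, we construct a reference distribution $\mathbb P_0$ of the sample and distributions $\mathbb P_j$, for at least $p/2$ indices $j$. Each $\mathbb P_j$ is a mixture of models in which $j\in\mathcal A$, and
$$E_0(d\mathbb P_j/d\mathbb P_0)^2\le2p^{\alpha/2}.\tag{5.8}$$
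Let $\mathcal E_j=\{j\in\widetilde{\mathcal A},\,|\widetilde{\mathcal A}|\le p^{1-\alpha}\}$. At most $p^{1-\alpha}$ of these events occur together, so $\mathbb P_0(\mathcal E_j)\le2p^{-\alpha}$ for some $j$. By (5.8) and the Cauchy–Schwarz inequality, $\mathbb P_j(\mathcal E_j)\le2p^{-\alpha/4}$. Some component of $\mathbb P_j$ then satisfies (3.3).

*The term $\epsilon^2/\lambda$.* Take $\omega=0$ and, for $j\ge2$,
$$\beta=(1-b^2)^{1/2}e_1+be_j,\qquad b^2=\alpha\epsilon/(16\lambda).$$
Then $\min_{k\in\mathcal A}g_k=2\lambda b^4=\alpha^2\epsilon^2/(128\lambda)$. Let $\psi_0=\lambda^{1/2}f(x_1)$. Since $|\beta-e_1|^2\le2b^2$, the quantity (5.7) with $\psi'=\psi$ is at most
$$1+\tfrac43\cdot e\lambda\cdot2b^2\le1+\alpha\epsilon/2.$$
Its $n$th power is at most $p^{\alpha/2}$, which gives (5.8).

*The term $\min\{\epsilon,(n\lambda)^{-2}\}$.* Let $m=\lceil8n\lambda\rceil$, so that $m\le9n\lambda$ and $2m\le p/2$. Take $\omega=1/12$ and $\beta_0=(2m)^{-1/2}\sum_{k\le2m}e_k$. For $j>2m$ and $\zeta\in\{-1,1\}^m$, let
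$$\beta=\Big(\frac{1-b^2}{2m}\Big)^{1/2}\sum_{i=1}^m\zeta_i(e_{2i-1}-e_{2i})+be_j,\qquad b^4=\frac{\alpha\epsilon}{6\lambda}.$$
Then $g_j=\alpha\epsilon/3$, and $g_k\ge2(216n\lambda)^{-2}$ for $k\le2m$.

Let $\mathbb P_j$ be the uniform mixture over $\zeta$, and let $\psi_0=\omega f(\beta_0^\top X)$. For two sign vectors $\zeta,\zeta'$, the variable $\beta_0^\top X$ is independent of $(\beta^\top X,\beta'^\top X)$. So (5.7) is at most
$$1+\tfrac43\lambda(\beta^\top\beta')^2\le1+\tfrac83\lambda(V^2+b^4),\qquad V=\frac1m\sum_i\zeta_i\zeta_i'.$$
For independent uniform $\zeta,\zeta'$, an independent standard normal $z$, and $0\le x<m/2$,
$$Ee^{xV^2}=Ee^{(2x)^{1/2}zV}\le Ee^{xz^2/m}=(1-2x/m)^{-1/2}.$$
With $x=8n\lambda/3$, this is at most $\sqrt3$. The second moment in (5.8) is therefore at most $\sqrt3\exp(8n\lambda b^4/3)\le2p^{\alpha/2}$. This completes the proof of (ii).

*Marginal rules.* Take $\omega=0$ and $\beta=(1-b^2)^{1/2}e_1+be_j$ for $j\ge2$, now with $b^4=\alpha\epsilon/(6\lambda)$. Since $b^2<1/2$, we have $\min_{k\in\mathcal A}g_k=\alpha\epsilon/3$. Replace $\mathcal E_j$ by the larger event
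$$\big\{\#\{k\ge2:t_k\ge t_j\}\le p^{1-\alpha}\big\}.$$
Again at most $p^{1-\alpha}$ of these events occur together. They do not involve $x_1$, so we may apply the reduction to the data with $x_1$ deleted.

Deleting $x_1$ replaces $\psi$ by $E(\psi\mid x_j)=\lambda^{1/2}\{e^{b^2/2}\cos(bx_j)-1\}$. Its second moment is $\lambda\{\cosh(b^2)-1\}\le\alpha\epsilon/6$. With $\psi_0=0$, (5.7) gives (5.8), which proves (iii). ∎

**Proof of Theorem 4.1.** Under (C4), $\phi_h(v^\top D)(w^\top D)$ has bounded sub-exponential norm for unit vectors $v,w$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), for fixed $v,w$ and $0<x\le n$,
$$|v^\top(\overline M_h-M_h)w|\lesssim(x/n)^{1/2}\tag{5.9}$$
with probability at least $1-2e^{-x}$.

Put $\Theta_h=\Sigma^{-1}M_h\Sigma^{-1}$ for $h\ge1$. By (S1) and (2.2), these symmetric matrices are supported on $\mathcal A\times\mathcal A$, have bounded norm, and have their columns in a common space of dimension at most $d$. Let $q=\lceil(24\nu^2s)^2\rceil$. With probability at least $1-p^{-\tau}/2$, both of the following statements hold.

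1. Each $\Theta_h$ is feasible for its linear program. To see this, apply (5.9) with $x\asymp\log p$ to the coordinate vectors and to the eigenvectors of $\Theta_h$ with nonzero eigenvalues, and expand $\overline\Sigma\Theta_h\overline\Sigma$ in these at most $d$ eigenvectors.
2. Every unit vector $v$ with at most $2q$ nonzero entries satisfies $1/(2\nu)\le v^\top\overline\Sigma v\le2\nu$. To see this, apply (5.9) with $x\asymp q\log p$ on $1/4$-nets of the corresponding spheres, which have at most $(9p)^{2q}$ points in total. By (C5), $q\epsilon$ is small.

Let $\Delta=\widehat\Theta_h-\Theta_h$. Since $\|\widehat\Theta_h\|_1\le\|\Theta_h\|_1$ and $\Theta_h$ has at most $s^2$ nonzero entries, $\|\Delta\|_1\le2s\|\Delta\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. As in Candès and Tao (2007), split $\Delta$ into pieces $\Delta_0,\Delta_1,\dots$ of $q$ entries each, in decreasing order of magnitude. Then $\sum_{i\ge1}\|\Delta_i\|_F\le q^{-1/2}\|\Delta\|_1$. Each piece involves at most $2q$ coordinates, so statement 2 gives
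$$\|\overline\Sigma^{1/2}\Delta\overline\Sigma^{1/2}\|_F\ge\frac{\|\Delta_0\|_F}{2\nu}-2\nu\sum_{i\ge1}\|\Delta_i\|_F\ge\Big(\frac1{2\nu}-\frac{6\nu s}{q^{1/2}}\Big)\|\Delta\|_F\ge\frac{\|\Delta\|_F}{4\nu}.$$
The square of the left side is $\mathrm{tr}(\Delta^\top\overline\Sigma\Delta\overline\Sigma)\le2C_4\epsilon^{1/2}\|\Delta\|_1$. Hence $\|\Delta\|_F\lesssim s\epsilon^{1/2}$.

Let $\Theta$ and $\widehat\Theta$ be the stacked matrices. Since $\Theta$ has rank at most $d$, the $(d+1)$st singular value of $\widehat\Theta$ is at most $\|\widehat\Theta-\Theta\|$. Thus
$$\|\Theta(I-\widehat B\widehat B^\top)\|\le2\|\widehat\Theta-\Theta\|\lesssim s\epsilon^{1/2}.$$
Take $U=\Sigma^{1/2}\widehat B$ and $J=(U^\top U)^{-1}U^\top$, both of norm at most $\nu^{1/2}$. Because $U^\top(I-UJ)=0$,
$$A_h(I-UJ)=\frac2{p_h}\Sigma^{1/2}\Theta_h(I-\widehat B\widehat B^\top)\Sigma^{1/2}(I-UJ).$$
Its squared norm is $\lesssim s^2\epsilon$, so (C5) gives (2.5). Part (d) of the proof of Theorem 3.2(i) needs only (2.5) from the anchors, together with $\gamma\ge C_0\epsilon^2/\lambda$. It therefore gives (3.2). ∎
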